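# Regular semi-infinite descriptions of closed sets and strong Karush–Kuhn–Tucker conditions for properly efficient solutions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the closed subsets of $\mathbb R^n$ on which a failure of constraint qualifications can be repaired, at all points at once, by rewriting the constraints. Objectives and active constraints are assumed tangentially convex in the Hadamard sense. A closed set has a jointly continuous description, with a $\sigma$-compact index set, that satisfies the Guignard condition everywhere if and only if the points having a regular normal in any given open set form an $F_\sigma$ set. The description can then be chosen Lipschitz, differentiable, indexed by a cube, $C^1$ in the decision variable, and with closed cones of active gradients. Such a description making the strong Karush–Kuhn–Tucker conditions necessary for local proper efficiency, for all objectives, exists exactly when all contingent cones of the set are convex. We also characterize the sets for which the gradients can be chosen jointly continuous. Examples show that, in general, neither countably many continuous constraints nor jointly continuous gradients suffice.

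**Mathematics Subject Classification.** 90C34, 90C29, 90C46, 49J52.

**Keywords.** Multiobjective semi-infinite programming, properly efficient solution, strong Karush–Kuhn–Tucker conditions, constraint qualification, tangential subdifferential.

## 1. Introduction

In multiobjective semi-infinite programming (MSIP), finitely many objectives are minimized over a set $\Omega$ defined by inequalities $g_t(x)\le0$, $t\in T$, where $T$ may be infinite. The Karush–Kuhn–Tucker (KKT) conditions are called strong when every objective has a positive multiplier. Regularity conditions that yield them were given in [17] for differentiable problems, in [8] for directionally differentiable problems, and in [9, 13] for convex and Lipschitz MSIP. Tung [24] treated MSIP with the tangential subdifferential of [18, 20]. His results combine conditions of Abadie or Guignard type with further assumptions, chiefly the closedness of sets generated by subdifferentials. Qualification conditions for infinite systems were also studied in [2, 19]. Weakest qualifications for a given finite smooth system were identified in [11] for one objective and in [12, 23] for several.

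All these conditions depend on the functions $g_t$, whereas efficiency depends only on $\Omega$ and the objectives. This raises a prior question: *which sets can be described so that the multiplier rule holds at every point and for all objectives?*

Some partial answers are known. The repair of the rule at a given point by redundant constraints was studied in [1]. Closed convex sets have linear Farkas–Minkowski representations [10], and epi-Lipschitz sets have nondegenerate Lipschitz sublevel representations [3, 4]. Moreover, each regular normal is the gradient of a $C^1$ supporting function [11], [22, Thm. 6.11]. Taking all such functions as constraints recovers every regular normal, but it gives up the compact index set on which much of semi-infinite programming relies. We are not aware of a published answer, for arbitrary closed sets, that retains compactness and continuity.

This paper gives such an answer for data that are tangentially convex in the Hadamard sense.

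1. A closed set has a jointly continuous, $\sigma$-compactly indexed description satisfying the Guignard condition everywhere if and only if its regular normal cone map has an $F_\sigma$ property. A cube as index set, differentiable data and closedness then come at no further cost (Theorem 3.5).
2. The strong KKT rule for locally properly efficient solutions can be made valid by such a description if and only if all contingent cones are convex (Theorem 4.4). Uncountably many constraints may be needed, even for two linear objectives in the plane (Example 4.7).
3. The Guignard and closedness conditions can be achieved with a compact index set and jointly continuous gradients if and only if the regular normals have a common modulus. This covers all closed semialgebraic sets (Theorem 5.1 and Corollary 5.2).

Section 2 collects the definitions and tools. Sections 3, 4 and 5 prove these three results in turn, with examples showing their limits.

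## 2. Preliminaries

Throughout, $\Omega\subseteq\mathbb R^n$ is nonempty and closed, $|\cdot|$ is the Euclidean norm and $\mathbb B$ is the closed unit ball. For $S\subseteq\mathbb R^n$, we write $\operatorname{co}S$ for the convex hull, $\operatorname{cone}S$ for the convex cone generated by $S\cup\{0\}$, and $S^-$ for the negative polar cone. An $F_\sigma$ set is a countable union of closed sets. A rational ball is an open ball with rational center and radius. We put $\mathbb N=\{1,2,\dots\}$.

The contingent cone and the regular normal cone at $x\in\Omega$ are
$$T(\Omega,x):=\{d\mid \exists\,\tau_k\downarrow0,\ d_k\to d,\ x+\tau_kd_k\in\Omega\},\qquad N(x):=T(\Omega,x)^-.$$
For $r>0$, set
$$\delta(x,v,r):=\sup\Big(\{0\}\cup\Big\{\frac{\langle v,z-x\rangle}{|z-x|}\ \Big|\ z\in\Omega,\ 0<|z-x|\le r\Big\}\Big).$$
Then $v\in N(x)$ if and only if $\delta(x,v,r)\to0$ as $r\downarrow0$ [22, Prop. 6.5].

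**Definition 2.1.** A function $\varphi:\mathbb R^n\to\mathbb R$ is *H-tangentially convex* at $x$ if the Hadamard derivative
$$\varphi^H(x,d):=\lim_{\tau\downarrow0,\ d'\to d}\frac{\varphi(x+\tau d')-\varphi(x)}{\tau}$$
exists, is finite, and is convex in $d$. The *tangential subdifferential* $\partial^T\varphi(x)$ is the nonempty compact convex set with support function $\varphi^H(x,\cdot)$.

In this case $\varphi(x+d)=\varphi(x)+\varphi^H(x,d)+o(|d|)$. For locally Lipschitz functions the notion coincides with tangential convexity as used in [18, 24].

**Definition 2.2.** A *description* of $\Omega$ is a family $(g_t)_{t\in T}$ of real functions on $\mathbb R^n$ such that $\Omega=\{x\mid g_t(x)\le0\ \forall t\in T\}$ and each $g_t$ is H-tangentially convex at the points of $\Omega$ where it vanishes. The description is

- *continuous* if $T$ is a $\sigma$-compact topological space and $g_t(x)$ is continuous in $(x,t)$;
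- *classical* if $T$ is a compact metric space and both $g_t(x)$ and $\nabla g_t(x)$ are continuous in $(x,t)$.

Descriptions by finitely or countably many continuous functions are continuous. For $x\in\Omega$, put
$$T(x):=\{t\mid g_t(x)=0\},\qquad K(x):=\operatorname{cone}\bigcup_{t\in T(x)}\partial^Tg_t(x),\qquad L(x):=K(x)^-.$$
If $t\in T(x)$, then $g_t^H(x,\cdot)\le0$ on $T(\Omega,x)$. Hence every description satisfies
$$T(\Omega,x)\subseteq L(x),\qquad K(x)\subseteq N(x).\tag{2.1}$$

**Definition 2.3.** The Abadie and Guignard conditions at $x$ are
$$\text{(ACQ)}:\ L(x)=T(\Omega,x),\qquad\qquad \text{(GCQ)}:\ \operatorname{cl}K(x)=N(x).$$
A description is *exact* if $K(x)=N(x)$ for all $x\in\Omega$, that is, if (GCQ) holds and $K(x)$ is closed at every point.

**Lemma 2.4.** *Let $C$ be a nonempty compact convex set and $D$ a closed convex cone. If $\max_{c\in C}\langle c,d\rangle\ge0$ for all $d\in D$, then $0\in C+D^-$.*

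*Proof.* Otherwise, separating $0$ strictly from the closed convex set $C+D^-$ gives $d\in D^{--}=D$ with $\max_{c\in C}\langle c,d\rangle<0$. □

**Lemma 2.5** ([16], together with [15, Thm. 24.10]). *Let $E$ be a compact metric space and let $F:E\rightrightarrows\mathbb R^n$ have nonempty closed values. Suppose that $\{x\mid F(x)\cap W\ne\emptyset\}$ is $F_\sigma$ for every open $W$. Then $F$ has a selection that is a pointwise limit of continuous maps.*

We fix a bounded $C^\infty$ function $h\ge0$ with bounded gradient and zero set $\Omega$. It is obtained by summing small bump functions on balls covering $\mathbb R^n\setminus\Omega$.

## 3. Regularity conditions

**Definition 3.1.** The set $\Omega$ has *property* (F) if, for every open $O\subseteq\mathbb R^n$, the set
$$\Omega_O:=\{x\in\Omega\mid N(x)\cap O\neq\emptyset\}$$
is $F_\sigma$.

### 3.1. A restriction on continuous descriptions

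**Lemma 3.2.** *For every continuous description and every open $O\subseteq\mathbb R^n$, the set $\{x\in\Omega\mid K(x)\cap O\ne\emptyset\}$ is $F_\sigma$.*

*Proof.* The set $Z:=\{(x,t)\in\Omega\times T\mid g_t(x)=0\}$ is closed in $\mathbb R^n\times T$, hence $\sigma$-compact. For fixed $d$, the function
$$(x,t)\mapsto g_t^H(x,d)=\lim_{j\to\infty}j\,g_t(x+d/j)$$
is a pointwise limit of continuous functions on $Z$. Its preimages of open sets are therefore $F_\sigma$.

On nonempty compact convex sets, the Hausdorff topology is the topology of convergence of support functions on $\mathbb Q^n$ [21, Thm. 10.8]. For open $W$, the sets meeting $W$ form an open family. This family is thus a countable union of families defined by finitely many open conditions on values of the support function. It follows that
$$\{(x,t)\in Z\mid\partial^Tg_t(x)\cap W\ne\emptyset\}$$
is $F_\sigma$ in $Z$. So its projection $A_W$ to $\mathbb R^n$ is $\sigma$-compact.

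If $0\in O$, the set in the statement is $\Omega$. Otherwise, $K(x)$ meets $O$ if and only if there are finitely many positive rationals $\lambda_i$ and rational balls $W_i$ with
$$\sum_i\lambda_iW_i\subseteq O\qquad\text{and}\qquad x\in\bigcap_iA_{W_i}.$$
There are only countably many such choices, which proves the claim. □

### 3.2. Construction of an exact description

Supporting functions chosen separately for each normal may accumulate at a function with a kink. To avoid this, we first build a compact family of sequences of vectors, each of which converges to a normal. The $k$-th vector of a sequence is then used as a slope at distance $2^{-k}$ from the base point, through a dyadic partition of unity in the manner of Whitney [25].

Let $C_b(\mathbb R^n)$ be the space of bounded continuous functions with the supremum norm. The letter $C$ denotes constants whose value may change.

**Lemma 3.3.** *Suppose that* (F) *holds. There is a compact set $\mathcal G\subseteq C_b(\mathbb R^n)$ with the following properties.*

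(a) *Its members are $C^1$, have uniformly bounded gradients, and are nonpositive on $\Omega$.*

(b) *If $x\in\Omega$, $v\in N(x)$ and $|v|<1$, then some $\gamma\in\mathcal G$ satisfies $\gamma(x)=0$ and $\nabla\gamma(x)=v$.*

(c) *For $0<\varepsilon\le1$, it has an $\varepsilon$-net of at most $C\varepsilon^{-(n+2)}$ points.*

*Proof.* After a translation, we may assume that $0\in\Omega$. Let $O_0$ be the open unit ball.

*Step 1: pieces.* For each rational ball $O\subseteq O_0$, write $\Omega_O$ as a countable union of nonempty compact sets $E$. Call the resulting pairs $P=(O,E)$ *pieces*, and count $(O_0,\{0\})$ among them.

Fix a piece. For $x\in E$ and open $W$, the set $\operatorname{cl}(N(x)\cap O)$ meets $W$ exactly when $x\in\Omega_{O\cap W}$. Lemma 2.5 therefore gives continuous maps $w_j:E\to\mathbb R^n$, $j\ge1$, with
$$w_j(x)\to v^P(x)\in N(x)\cap\operatorname{cl}O\qquad(x\in E).$$
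By uniform approximation and projection onto $\operatorname{cl}O$, we may take the $w_j$ Lipschitz with values in $\operatorname{cl}O$. Let $w_0$ be a constant map into $O$. Put $u_k^P:=w_j$, where $j\le k$ is the largest index for which $w_0,\dots,w_j$ are all $2^k$-Lipschitz. Then
$$u_k^P:E\to\operatorname{cl}O\ \text{ is $2^k$-Lipschitz},\qquad u_k^P(x)\to v^P(x)\in N(x).\tag{3.1}$$

List the pieces as $P_k=(O_k,E_k)$, $k\in\mathbb N$, so that each occurs infinitely often. By inserting extra copies of $(O_0,\{0\})$, we arrange that $E_k\subseteq k\mathbb B$.

*Step 2: codes.* A *code* is a pair $(x,S)$, with $x\in\Omega$ and $S\subseteq\mathbb N$, such that

- $x\in E_k$ for all $k\in S$;
- if $k<l$ belong to $S$, then $O_l\subseteq O_k$ and the radius of $O_l$ is at most half that of $O_k$.

A code defines vectors $u_k\in\mathbb B$ as follows. If $S\cap[1,k]=\emptyset$, put $u_k:=0$. Otherwise put $u_k:=u_k^{P_j}(x)$, where $j=\max(S\cap[1,k])$.

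For every code, $u_k$ converges to an element of $N(x)$. If $S$ is empty, the limit is $0$. If $S$ is finite and nonempty, this is (3.1). If $S$ is infinite, the balls $\operatorname{cl}O_j$, $j\in S$, shrink to a point $v$, and $u_k\to v$. Each of these balls meets the closed set $N(x)$, so $v\in N(x)$.

Conversely, let $v\in N(x)$ with $|v|<1$. Choose nested rational balls in $O_0$ that contain $v$, with radii at least halving at each step. Each of them belongs to a piece whose compact set contains $x$. These pieces occur in the list at increasing indices, which form a set $S$. Then $(x,S)$ is a code with $u_k\to v$.

*Step 3: the function of a code.* Let $\beta:\mathbb R^n\to[0,1]$ be a radially nonincreasing $C^\infty$ function with $\beta(w)=1$ for $|w|\le1$ and $\beta(w)=0$ for $|w|\ge2$. Put
$$\chi_k(w):=\beta(2^kw)-\beta(2^{k+1}w).$$
Then $\chi_k\ge0$ is supported in $\{2^{-k-1}\le|w|\le2^{1-k}\}$ and $|\nabla\chi_k|\le C2^k$. Also $\sum_{k\ge1}\chi_k(w)=1$ for $0<|w|\le\frac12$.

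For $x\in\Omega$ and $u\in\mathbb B$, define
$$e_k(x,u):=\sup_{z\in\Omega}\beta\big(2^{k-1}(z-x)\big)\langle u,z-x\rangle.$$
We have
$$0\le e_k\le4\cdot2^{-k},\qquad |e_k(x,u)-e_k(x',u')|\le C\big(|x-x'|+2^{-k}|u-u'|\big).\tag{3.2}$$
To a code $(x,S)$ we attach $\gamma:=\sum_{k\ge1}\gamma_k$, where
$$\gamma_k(y):=\chi_k(y-x)\big(\langle u_k,y-x\rangle-e_k(x,u_k)\big).$$
Let $\mathcal G$ be the set of these functions.

Clearly $\|\gamma_k\|_\infty\le6\cdot2^{-k}$ and $|\nabla\gamma_k|\le C$, and each point lies in at most three of the supports. Thus $\gamma(x)=0$, and $\gamma$ is $C^\infty$ off $x$ with $|\nabla\gamma|\le C$. If $y\in\Omega$ and $\chi_k(y-x)\ne0$, then $\beta(2^{k-1}(y-x))=1$, so $\gamma_k(y)\le0$. Hence $\gamma\le0$ on $\Omega$.

Let $v=\lim u_k\in N(x)$. Then
$$2^ke_k(x,u_k)\le4|u_k-v|+4\,\delta(x,v,2^{2-k})\to0.$$
For $0<|y-x|<\frac12$,
$$\gamma(y)-\langle v,y-x\rangle=\sum_k\chi_k(y-x)\big(\langle u_k-v,y-x\rangle-e_k(x,u_k)\big).$$
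As $y\to x$, the right-hand side is $o(|y-x|)$ and its gradient tends to $0$. So $\gamma$ is $C^1$ and $\nabla\gamma(x)=v$. With Step 2, this proves (a) and (b).

*Step 4: compactness and size.* Suppose that two codes satisfy $S\cap[1,k]=S'\cap[1,k]$. By (3.1), $|u_j-u_j'|\le2^j|x-x'|$ for $j\le k$. By (3.2), $\|\gamma_j-\gamma_j'\|_\infty\le C|x-x'|$ for these $j$. Therefore
$$\|\gamma-\gamma'\|_\infty\le Ck|x-x'|+12\cdot2^{-k}.\tag{3.3}$$
If $S\cap[1,k]=\emptyset$, then $\|\gamma\|_\infty\le6\cdot2^{-k}$. Otherwise $|x|\le k$. Divide $k\mathbb B$ into sets of diameter at most $2^{-k}/k$. By (3.3), $\mathcal G$ is covered by at most $1+2^k(Ck^22^k)^n$ sets of diameter at most $C2^{-k}$. This gives (c).

Finally, consider a sequence of codes $(x^i,S^i)$. Along a subsequence, the indicator functions of $S^i$ converge pointwise to that of a set $S$. If $S=\emptyset$, the attached functions converge to $0\in\mathcal G$. If $k\in S$, then $x^i\in E_k$ for large $i$, and we may assume that $x^i\to x$. The pair $(x,S)$ is a code, because the sets $E_l$ are closed. By (3.3), the attached functions converge to the function of this code. Hence $\mathcal G$ is compact. □

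The next lemma uses nested cubes, as in the construction of singular smooth surjections in [14].

**Lemma 3.4.** *Let $\mathcal G$ be a nonempty compact subset of a Banach space $X$, having $\varepsilon$-nets of at most $C\varepsilon^{-q}$ points for $0<\varepsilon\le1$. Let $p>4q$ be an integer. Then there is a $C^1$ map $\Phi:\mathbb R^p\to X$ with bounded derivative such that $\mathcal G\subseteq\Phi([0,1]^p)$ and each value of $\Phi$ is a convex combination of two elements of $\mathcal G$.*

*Proof.* For $j\ge1$, put $\varepsilon_j:=2^{-2^j}$ and choose an $\varepsilon_j$-net $\mathcal N_j\subseteq\mathcal G$ with $\#\mathcal N_j\le C\varepsilon_j^{-q}$. Let $M_j:=\lceil(\#\mathcal N_j)^{1/p}\rceil$ and fix $a_0\in\mathcal G$. A *node of level $j$* is a sequence $\nu=(a_0,\dots,a_j)$ with $a_i\in\mathcal N_i$ for $i\ge1$ and $\|a_i-a_{i-1}\|\le2\varepsilon_{i-1}$ for $i\ge2$. The nodes form a tree under extension.

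Give the root the cube $[0,1]^p$. Divide the cube of each node of level $j-1$ into $M_j^p$ equal subcubes, and assign distinct subcubes to its children. The cube of a child $\nu$ is concentric with its subcube and has one third of its side. This side is $\ell_j=\prod_{i\le j}(3M_i)^{-1}$.

Choose a smooth $\eta_\nu:\mathbb R^p\to[0,1]$ that equals $1$ on the cube of $\nu$, is supported in the interior of its subcube, and satisfies $|\nabla\eta_\nu|\le C/\ell_j$. Set
$$\Phi(t):=a_0+\sum_{j\ge1}\ \sum_{\nu=(a_0,\dots,a_j)}\eta_\nu(t)\,(a_j-a_{j-1}).$$
Within one level the supports are disjoint. For $j\ge2$, the $j$-th inner sum has norm at most $2\varepsilon_{j-1}$, and its derivative has norm at most
$$C\varepsilon_{j-1}/\ell_j\le C^j\,2^{-2^{j-1}(1-4q/p)}.$$
Both bounds are summable. So $\Phi$ is $C^1$ with bounded derivative.

For a given $t$, the nodes with $\eta_\nu(t)>0$ form a chain, and $\eta_\nu(t)=1$ except possibly at a last node. If the chain is empty, then $\Phi(t)=a_0$. If it ends at level $j$, then $\Phi(t)\in[a_{j-1},a_j]$. If it is infinite, then $\Phi(t)=\lim a_j\in\mathcal G$.

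Given $a\in\mathcal G$, choose $a_j\in\mathcal N_j$ with $\|a_j-a\|\le\varepsilon_j$. This defines an infinite chain. Its nested cubes have a common point $t$, and $\Phi(t)=a$. □

**Theorem 3.5.** *For a nonempty closed set $\Omega\subseteq\mathbb R^n$, the following are equivalent.*

(i) *$\Omega$ has a continuous description satisfying* (GCQ) *at every point.*

(ii) *$\Omega$ has property* (F).

(iii) *With $p=4n+9$, there is a Lipschitz, Fréchet differentiable function $g:\mathbb R^n\times\mathbb R^p\to\mathbb R$ such that the functions $g_t=g(\cdot,t)$, $t\in T=[0,1]^p$, are $C^1$, describe $\Omega$, and satisfy*
$$N(x)=\{\lambda\nabla g_t(x)\mid\lambda\ge0,\ t\in T(x)\}\qquad\forall x\in\Omega.\tag{3.4}$$

*Proof.* (i) ⇒ (ii). Under (GCQ), an open set meets $N(x)$ exactly when it meets $K(x)$. Apply Lemma 3.2.

(ii) ⇒ (iii). Take $\mathcal G$ from Lemma 3.3. Apply Lemma 3.4 to $\mathcal G\cup\{h\}$ with $q=n+2$, and put $g(y,t):=\Phi(t)(y)$. Each $g_t$ is $C^1$ and nonpositive on $\Omega$, and one of them is $h$. So they describe $\Omega$.

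The gradients of the $g_t$ and the derivative of $\Phi$ are bounded, hence $g$ is Lipschitz. Moreover,
$$g(y',t')=g_t(y')+\sum_{i=1}^p(t_i'-t_i)\,\partial_i\Phi(t)(y')+o(|t'-t|)$$
uniformly in $y'$. Since $g_t$ is $C^1$ and each $\partial_i\Phi(t)$ is a continuous function, $g$ is Fréchet differentiable. Formula (3.4) follows from Lemma 3.3 (b) and (2.1).

(iii) ⇒ (i) is immediate. □

Composing with a Peano curve gives an exact continuous description by $C^1$ functions indexed by $[0,1]$. The next example shows that (F) can fail for a reverse convex set.

**Example 3.6.** Let $(q_k)$ enumerate the rationals in $(0,1)$, and put
$$\varphi(s):=\sum_k2^{-k}|s-q_k|,\qquad\Omega:=\{x\in\mathbb R^2\mid x_2\le\varphi(x_1)\}.$$
Write $x(s)=(s,\varphi(s))$ for $s\in(0,1)$. If $s$ is irrational, then $\varphi$ is differentiable at $s$ and $N(x(s))$ is a ray. If $s$ is rational, the convex function $\varphi$ has a kink there and $N(x(s))=\{0\}$.

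Take any continuous description. By Lemma 3.2 and (2.1), the set $\{s\mid K(x(s))\ne\{0\}\}$ is $F_\sigma$ and contains no rational. It is therefore meager, so (GCQ) fails at $x(s)$ for a residual set of $s$. By [22, Thm. 6.11], each of these points minimizes over $\Omega$ some $C^1$ function for which no KKT multipliers exist.

**Remark 3.7.** Every failure of (F) follows this pattern. The graph of $N$ is Borel, so $\Omega_O$ is analytic. Hurewicz's theorem [15, Thm. 21.18] states that if an analytic set $A$ in a Polish space is not $F_\sigma$, then there is a Cantor set $P$ with $P\setminus A$ countable and dense in $P$. The converse follows from Baire's theorem. Hence (F) fails if and only if, for some open $O$ and some Cantor set $P\subseteq\Omega$, the points of $P$ with no normal in $O$ form a countable dense subset of $P$.

## 4. Strong KKT optimality conditions

Consider the problem
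$$\text{(P)}\qquad\min\ (f_1(x),\dots,f_m(x))\quad\text{s.t. }x\in\Omega,$$
where the $f_i$ are H-tangentially convex at the point $\bar x\in\Omega$ under study. Write $\Delta_i(x):=f_i(x)-f_i(\bar x)$.

**Definition 4.1.** The point $\bar x$ is *locally weakly efficient* if $\max_i\Delta_i(x)\ge0$ for all $x\in\Omega$ near $\bar x$. It is *locally properly efficient* [7] if there is $M>0$ such that, for all $x\in\Omega$ near $\bar x$ and all $i$ with $\Delta_i(x)<0$, some $j$ satisfies $-\Delta_i(x)\le M\Delta_j(x)$.

For a given description, the *KKT condition* holds at $\bar x$ if
$$0\in\sum_{i=1}^m\alpha_i\partial^Tf_i(\bar x)+K(\bar x)\tag{4.1}$$
for some $\alpha\in\mathbb R^m_+\setminus\{0\}$. It is *strong* if all $\alpha_i$ can be taken positive.

Property (F) is global. The next lemma shows that it follows from a pointwise assumption.

**Lemma 4.2.** *If $T(\Omega,x)$ is convex for every $x\in\Omega$, then* (F) *holds.*

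*Proof.* For $v\in\mathbb Q^n$, rational $\varepsilon>0$ and $k\in\mathbb N$, the set
$$E(v,\varepsilon,k):=\{x\in\Omega\mid\langle v,z-x\rangle\le\varepsilon|z-x|\ \text{ whenever }z\in\Omega,\ |z-x|<1/k\}$$
is closed. If $x$ belongs to it, then $\langle v,d\rangle\le\varepsilon|d|$ on the convex cone $T(\Omega,x)$. Lemma 2.4, applied to $-v+\varepsilon\mathbb B$, shows that $N(x)$ meets $v+\varepsilon\mathbb B$.

Conversely, if $w\in N(x)$ and $|w-v|<\varepsilon$, then $x\in E(v,\varepsilon,k)$ for large $k$. Thus $\Omega_O$ is the union of the sets $E(v,\varepsilon,k)$ with $v+\varepsilon\mathbb B\subseteq O$. □

The following pointwise statement uses standard arguments, in the spirit of [11, 12, 23].

**Proposition 4.3.** *Fix a description of $\Omega$ and a point $\bar x\in\Omega$.*

(a) *Suppose that $T(\Omega,\bar x)$ is convex and $K(\bar x)=N(\bar x)$. Then local weak efficiency of $\bar x$ implies the KKT condition, and local proper efficiency implies the strong KKT condition.*

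(b) *If* (ACQ) *fails at $\bar x$, there are $n$ linear objectives for which $\bar x$ is locally properly efficient and the KKT condition fails.*

*Proof.* (a) Put $Q:=\operatorname{co}\bigcup_j\partial^Tf_j(\bar x)$. Weak efficiency gives $\max_jf_j^H(\bar x,\cdot)\ge0$ on $T(\Omega,\bar x)$. By Lemma 2.4, $0\in Q+N(\bar x)$, which is (4.1).

Proper efficiency gives $\Delta_i+M\max_j\Delta_j\ge0$ on $\Omega$ near $\bar x$, for every $i$. Hence
$$f_i^H(\bar x,d)+M\max_jf_j^H(\bar x,d)\ge0\qquad\forall d\in T(\Omega,\bar x).$$
By Lemma 2.4, $0\in\partial^Tf_i(\bar x)+MQ+N(\bar x)$. Add these $m$ inclusions. Since the subdifferentials are convex, we obtain (4.1) with all $\alpha_i\ge1$.

(b) Take $d\in L(\bar x)\setminus T(\Omega,\bar x)$. The contingent cone is closed, so there is a basis $d_1,\dots,d_n$ of vectors close to $d$, with average $d$, such that $D:=\operatorname{cone}\{d_1,\dots,d_n\}$ meets $T(\Omega,\bar x)$ only at $0$. Define $c_i$ by $\langle c_i,d_i\rangle=-1$ and $\langle c_i,d_j\rangle=0$ for $j\ne i$. Put $f_i:=\langle c_i,\cdot\rangle$.

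Since $D=\{w\mid\max_i\langle c_i,w\rangle\le0\}$, compactness of the unit sphere gives $\kappa>0$ with $\max_i\Delta_i(x)\ge\kappa|x-\bar x|$ for $x\in\Omega$ near $\bar x$. So $\bar x$ is locally properly efficient, with $M=\max_i|c_i|/\kappa$. Every element of the right-hand side of (4.1) has a negative inner product with $d$. Hence (4.1) fails. □

**Theorem 4.4.** *For a nonempty closed set $\Omega\subseteq\mathbb R^n$, the following are equivalent.*

(i) *All contingent cones of $\Omega$ are convex.*

(ii) *$\Omega$ has a description as in Theorem 3.5* (iii) *that satisfies* (ACQ) *at every point.*

(iii) *$\Omega$ has a description as in Theorem 3.5* (iii) *with the following property. For every $m$, every $\bar x\in\Omega$ and all objectives H-tangentially convex at $\bar x$, if $\bar x$ is locally properly efficient, then*
$$0\in\sum_{i=1}^m\alpha_i\partial^Tf_i(\bar x)+\lambda\nabla g_t(\bar x)$$
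*for some $\alpha_1,\dots,\alpha_m>0$, $\lambda\ge0$ and $t\in T(\bar x)$.*

(iv) *$\Omega$ has a description, with an arbitrary index set, under which every locally properly efficient solution for $n$ linear objectives satisfies the KKT condition.*

*Proof.* (i) ⇒ (ii). Lemma 4.2 and Theorem 3.5 give a description with $K(x)=N(x)$. Then $L(x)=T(\Omega,x)^{--}=T(\Omega,x)$.

(ii) ⇒ (iii). Under (ACQ) the contingent cones are convex. Apply Proposition 4.3 (a) and (3.4).

(iii) ⇒ (iv) is clear.

(iv) ⇒ (i). By Proposition 4.3 (b), each $T(\Omega,x)$ equals the convex cone $L(x)$. □

**Remark 4.5.** With the description in (ii), the condition (EARC) and the closedness assumption of [24, Prop. 3.4] hold at every point and for all objectives. The description is also optimal for improperly efficient solutions. Indeed, by (2.1), if (4.1) holds for some description, it holds with the same $\alpha$ for every exact one.

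The constraints in Theorem 4.4 cannot be required to be $C^2$, even when the objectives are linear.

**Example 4.6.** Let $\Omega=\{x\in\mathbb R^2\mid x_2\ge-|x_1|^{3/2}\}$, $f_1(x)=x_2+x_1$ and $f_2(x)=x_2-x_1$. All contingent cones are convex. The origin is locally properly efficient, since $x_2+|x_1|\ge|x|/2$ on $\Omega$ near $0$.

Let $g_t$ be a $C^2$ constraint active at $0$. By (2.1), its gradient there is $(0,-c)$ with $c\ge0$. From
$$0\ge g_t(s,-|s|^{3/2})=c|s|^{3/2}+O(s^2)$$
we get $c=0$. So the KKT condition fails for every description by $C^2$ functions.

Nor can the cube be replaced by a countable index set, even if nonsmooth continuous constraints are admitted.

**Example 4.7.** *There is a compact $\Omega\subseteq\mathbb R^2$ with convex contingent cones such that every description by countably many continuous functions, and every classical description, violates* (ACQ) *at some point.*

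Let $(a_i)$ be a sequence in $(0,1)$ in which each rational of $(0,1)$ occurs infinitely often, and put $\theta_k:=2^{-k}$. For finite sequences $s$ of positive integers, define points $x_s$ and radii $\rho_s$ as follows. Start with $x_\emptyset=0$ and $\rho_\emptyset=1$. If $s$ has length $k$ and $i\in\mathbb N$, set
$$r_{si}:=4^{-i}\rho_s,\qquad x_{si}:=x_s+r_{si}(1,\theta_ka_i),\qquad\rho_{si}:=\frac{\theta_kr_{si}}{16i}.$$
Let $B_s:=x_s+\rho_s\mathbb B$. The first coordinates of $B_{si}-x_s$ lie in $[\frac{15}{16}r_{si},\frac{17}{16}r_{si}]$. Thus the discs $B_{si}$, $i\in\mathbb N$, are disjoint, lie in the interior of $B_s$, and accumulate only at $x_s$.

Let $\Omega$ be the closure of the set of all $x_s$. Its remaining points are the points $x_\sigma\in\bigcap_kB_{\sigma|k}$, where $\sigma\in\mathbb N^{\mathbb N}$ and $\sigma|k$ is the initial segment of length $k$.

*The contingent cones.* Since $\rho_{si}/r_{si}\to0$ as $i\to\infty$, for $s$ of length $k$ we have
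$$T(\Omega,x_s)=D_k:=\{d\mid0\le d_2\le\theta_kd_1\}.$$
Next fix $\sigma$, put $s=\sigma|k$ and $i=\sigma_{k+1}$, and let $z\in(\Omega\cap B_s)\setminus B_{si}$. If $z=x_s$, put $r=r_{si}$. If $z\in B_{sj}$, put $r=\max\{r_{si},r_{sj}\}$. The first coordinates of $z$ and $x_\sigma$ differ by at least $r/2$, and the second by at most $2\theta_kr$. Letting $k\to\infty$, we see that $T(\Omega,x_\sigma)$ is a cone contained in the horizontal axis. It is therefore convex.

*Countable descriptions.* Let $(g_j)_{j\in\mathbb N}$ be a description by continuous functions, and put $e:=(0,1)$. We choose $\sigma$ recursively. Given $s=\sigma|k$, consider indices $i$ with $a_i=\frac12$, and put $\tau:=\theta_kr_{si}/4$. For $x\in B_{si}$, the vector $x+\tau e-x_s$ has second coordinate in $[\frac{11}{16}\theta_kr_{si},\frac{13}{16}\theta_kr_{si}]$. It thus lies in $D_k$ and has norm at most $2r_{si}$.

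If $g_j(x_s)<0$, then $g_j(x+\tau e)<0$ for large $i$, by continuity. If $g_j(x_s)=0$, then $g_j^H(x_s,\cdot)\le0$ on $D_k$, so $g_j(x+\tau e)\le o(r_{si})$ uniformly in $x\in B_{si}$. We can therefore take $\sigma_{k+1}=i$ so large that, with $\tau_k:=\tau$,
$$g_j(x+\tau_ke)\le\frac{\tau_k}{k+1}\qquad(x\in B_{si},\ j\le k+1).$$
Since $\tau_k\to0$, every constraint active at $x_\sigma$ satisfies $g_j^H(x_\sigma,e)\le0$. Hence $e\in L(x_\sigma)\setminus T(\Omega,x_\sigma)$.

*Classical descriptions.* For a classical description, $G:=\max_tg_t$ is locally Lipschitz. Danskin's theorem [5] gives $G^H(x,d)=\max_{t\in T(x)}\langle\nabla g_t(x),d\rangle$ wherever $G(x)=0$. So $G$ alone is a description with the same cones $L(x)$, and the preceding case applies.

By Proposition 4.3 (b), each of these descriptions misses a locally properly efficient solution of some problem with two linear objectives. The description in Theorem 4.4 (iii) misses none.

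## 5. Classical descriptions

Theorem 3.5 (iii) does not assert that $\nabla g_t(x)$ is jointly continuous. We now determine when this can be achieved.

A *modulus* is a nondecreasing function $\omega:(0,\infty)\to(0,1]$ with $\omega(0+)=0$. Given countably many nondecreasing functions $\omega_j\ge0$ with $\omega_j(0+)=0$, the modulus
$$\omega(r):=\sum_{j\ge1}2^{-j}\min\{1,\omega_j(r)+r\}\tag{5.1}$$
satisfies $\omega_j(r)=O(\omega(r))$ as $r\downarrow0$, for every $j$.

**Theorem 5.1.** *A nonempty closed set $\Omega$ has an exact classical description if and only if there is a modulus $\omega$ such that*
$$\delta(x,v,r)=O(\omega(r))\ \text{ as }r\downarrow0,\qquad\text{for each }x\in\Omega\text{ and }v\in N(x).\tag{5.2}$$
*In that case one can take $T=[0,1]$.*

*Proof.* Given an exact classical description, put
$$\omega_j(r):=\sup\{|\nabla g_t(y)-\nabla g_t(x)|\ :\ t\in T,\ |x|\le j,\ |y-x|\le r\}.$$
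By uniform continuity, $\omega_j(0+)=0$. If $x\in\Omega\cap j\mathbb B$ and $t\in T(x)$, the mean value theorem gives $\delta(x,\nabla g_t(x),r)\le\omega_j(r)$. Since $\delta$ is sublinear in $v$, (5.2) holds for the modulus (5.1).

Conversely, assume (5.2). Replacing $\omega(r)$ by $\int_1^2\omega(rs)\,ds$, we may assume that $\omega$ is continuous. Put $\psi(r):=2\int_0^r\omega(2s)\,ds$. Then $\psi(r)\ge r\omega(r)$, and $y\mapsto\psi(|y|)$ is $C^1$ with gradient bounded by $2$. The set
$$Z:=\{(x,v)\in\Omega\times\mathbb B\mid\langle v,z-x\rangle\le\psi(|z-x|)\ \ \forall z\in\Omega\}$$
is closed. For $v\in N(x)$, the ratio $\delta(x,v,r)/\omega(r)$ is bounded on $(0,\infty)$, by (5.2) and the bound $\delta\le|v|$. Hence $(x,cv)\in Z$ for some $c>0$.

The functions
$$y\mapsto(1+|x|)^{-2}\big(\langle v,y-x\rangle-\psi(|y-x|)\big),\qquad(x,v)\in Z,$$
are nonpositive on $\Omega$. They depend continuously on $(x,v)$ in the Fréchet space $C^1(\mathbb R^n)$, and they tend to $0$ there as $|x|\to\infty$. Together with $0$ and $h$, they form a compact metrizable set, which is a continuous image of the Cantor set. Extend this parametrization affinely across the gaps of the Cantor set.

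We obtain a classical description on $[0,1]$ in which every normal is a positive multiple of an active gradient. By (2.1), it is exact. □

**Corollary 5.2.** *Every nonempty closed semialgebraic set has an exact classical description. The same holds for nonempty closed sets definable in an o-minimal expansion of the real field.*

*Proof.* The graph $\Gamma$ of $N$ and the function $\delta$ on $\Gamma\times(0,\infty)$ are definable. By cell decomposition [6, Chap. 3], $\Gamma$ is a finite union of cells $\Gamma_i$ with the following property: for some continuous $\rho_i:\Gamma_i\to(0,\infty]$, the function $\delta$ is continuous on
$$\{(x,v,r)\mid(x,v)\in\Gamma_i,\ 0<r<\rho_i(x,v)\}.$$
Each cell is $\sigma$-compact. On a compact subset of $\Gamma_i$, the function $\rho_i$ is bounded away from $0$. Dini's theorem shows that $\delta(\cdot,\cdot,r)\to0$ uniformly there. We thus get countably many functions $\omega_j$, and (5.1) yields (5.2). □

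Condition (5.2) can fail even when $\Omega$ is defined by one differentiable inequality with nonvanishing gradient.

**Example 5.3.** Let $\zeta:\mathbb R\to[-1,0]$ be a $C^\infty$ function supported in $[-1,1]$ and equal to $-1$ on $[-\frac12,\frac12]$. For finite sequences $s$ of positive integers, put
$$b_\emptyset=0,\qquad\rho_\emptyset=1,\qquad b_{si}:=b_s+4^{-i}\rho_s,\qquad\rho_{si}:=16^{-i}\rho_s.$$
Let $I_s:=[b_s-\rho_s,b_s+\rho_s]$. The intervals $I_{si}$ are disjoint and lie inside the middle half of $I_s$. Define
$$\varphi_k(u):=\sum_{s\text{ of length }k}\rho_s\,\zeta\Big(\frac{u-b_s}{\rho_s}\Big),\qquad\varphi:=\sum_{k\ge0}2^{-k}\varphi_k.$$
Each $\varphi_k$ is smooth away from the points $b_s$ with $s$ of length less than $k$. Near such a point, $\varphi_k(u)=O(|u-b_s|^2)$. So $\varphi_k$ is differentiable with $|\varphi_k'|\le\|\zeta'\|_\infty$, and $\varphi$ is differentiable and Lipschitz. Let $\Omega:=\{x\in\mathbb R^2\mid x_2\le\varphi(x_1)\}$.

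Given a modulus $\omega$, choose $\sigma\in\mathbb N^{\mathbb N}$ with $\omega(3\rho_{\sigma|k})\le4^{-k}$ for all $k\ge1$. Let $b\in\bigcap_kI_{\sigma|k}$ and $x=(b,\varphi(b))$. Every $\varphi_k$ is constant near $b$, so $\varphi'(b)=0$ and $e=(0,1)\in N(x)$.

For $s=\sigma|k$ and $u=b_s+\rho_s$, we have $\varphi_j(u)=\varphi_j(b)$ for $j<k$ and $\varphi_j(u)=0\ge\varphi_j(b)$ for $j\ge k$. Also $\varphi_k(b)=-\rho_s$. Hence $(u,\varphi(b)+2^{-k}\rho_s)\in\Omega$, which gives
$$\delta(x,e,3\rho_s)\ge2^{-k}/3.$$
So (5.2) fails. Every cone $N(x)$ is a ray or $\{0\}$, so (GCQ) at all points would imply exactness. Thus no classical description of $\Omega$ satisfies (GCQ) everywhere.

**Remark 5.4.** Two questions are not settled here. The first is an intrinsic characterization of the sets having an exact description by countably many continuous functions. Example 4.7 shows that (F) is not enough. The second concerns constraints that are tangentially convex only along rays, which [24] also admits. For them (2.1) may fail, and our necessity statements do not cover that class.

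## References

[1] C.C. Agunwamba, Optimality condition: constraint regularization. *Math. Program.* **13** (1977) 38–48.

[2] E.M. Bednarczuk, K.W. Leśniewski and K.E. Rutkowski, Abadie condition for infinite programming problems under relaxed constant rank constraint qualification plus. arXiv:2112.07460 (2021).

[3] B. Cornet and M.-O. Czarnecki, Smooth representations of epi-Lipschitzian subsets of $\mathbb R^n$. *Nonlinear Anal.* **37** (1999) 139–160.

[4] M.-O. Czarnecki and L. Thibault, Sublevel representations of epi-Lipschitz sets and other properties. *Math. Program.* **168** (2018) 555–569.

[5] J.M. Danskin, The Theory of Max-Min. Springer, Berlin (1967).

[6] L. van den Dries, Tame Topology and O-minimal Structures. Cambridge University Press, Cambridge (1998).

[7] A.M. Geoffrion, Proper efficiency and the theory of vector maximization. *J. Math. Anal. Appl.* **22** (1968) 618–630.

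[8] G. Giorgi, B. Jiménez and V. Novo, On constraint qualifications in directionally differentiable multiobjective optimization problems. *RAIRO-Oper. Res.* **38** (2004) 255–274.

[9] M.A. Goberna and N. Kanzi, Optimality conditions in convex multiobjective SIP. *Math. Program.* **164** (2017) 167–191.

[10] M.A. Goberna and M.A. López, Linear Semi-Infinite Optimization. Wiley, Chichester (1998).

[11] F.J. Gould and J.W. Tolle, A necessary and sufficient qualification for constrained optimization. *SIAM J. Appl. Math.* **20** (1971) 164–172.

[12] G. Haeser and A. Ramos, Constraint qualifications for Karush–Kuhn–Tucker conditions in multiobjective optimization. *J. Optim. Theory Appl.* **187** (2020) 469–487.

[13] N. Kanzi, On strong KKT optimality conditions for multiobjective semi-infinite programming problems with Lipschitzian data. *Optim. Lett.* **9** (2015) 1121–1129.

[14] R. Kaufman, A singular map of a cube onto a square. *J. Differential Geom.* **14** (1979) 593–594.

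[15] A.S. Kechris, Classical Descriptive Set Theory. Springer, New York (1995).

[16] K. Kuratowski and C. Ryll-Nardzewski, A general theorem on selectors. *Bull. Acad. Polon. Sci. Sér. Sci. Math. Astronom. Phys.* **13** (1965) 397–403.

[17] T. Maeda, Constraint qualifications in multiobjective optimization problems: differentiable case. *J. Optim. Theory Appl.* **80** (1994) 483–500.

[18] J.E. Martínez-Legaz, Optimality conditions for pseudoconvex minimization over convex sets defined by tangentially convex constraints. *Optim. Lett.* **9** (2015) 1017–1023.

[19] B.S. Mordukhovich and T.T.A. Nghia, Constraint qualifications and optimality conditions for nonconvex semi-infinite and infinite programs. *Math. Program.* **139** (2013) 271–300.

[20] B.N. Pshenichnyi, Necessary Conditions for an Extremum. Marcel Dekker, New York (1971).

[21] R.T. Rockafellar, Convex Analysis. Princeton University Press, Princeton (1970).

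[22] R.T. Rockafellar and R.J.-B. Wets, Variational Analysis. Springer, Berlin (1998).

[23] O. Stein and M. Volk, Generalized polarity and weakest constraint qualifications in multiobjective optimization. *J. Optim. Theory Appl.* **198** (2023) 1156–1190.

[24] L.T. Tung, Strong Karush–Kuhn–Tucker optimality conditions for multiobjective semi-infinite programming via tangential subdifferential. *RAIRO-Oper. Res.* **52** (2018) 1019–1041.

[25] H. Whitney, Analytic extensions of differentiable functions defined in closed sets. *Trans. Amer. Math. Soc.* **36** (1934) 63–89.
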